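\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\newcommand{\bd}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\td}{\overset{d}\to}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large A Short Proof of the Limit Theorems for Spectral Radii of Products of Spherical Matrices}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Let $M_n$ be the spectral radius of a product of $m$ independent $n\times n$ matrices from the complex spherical ensemble, and let $n\to\infty$. Chang, Li and Qi (2018) proved that $M_n/n^{m/2}$ converges in distribution to a function of independent Gamma variables if $m$ is fixed, and that $\log M_n$ is asymptotically normal if $m=m_n\to\infty$ at any rate. We give a short proof of both results from the known joint density of the eigenvalues. The probability that $n^m/M_n^2$ exceeds $t$ is a product whose $k$th factor is within $t^k/k!$ of one, for all $m$ and $n$. When $m$ is fixed, dominated convergence gives the limit. When $m$ diverges, the relevant $t$ tends to zero and only one factor remains.

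\vspace{15pt}

\noindent{\bf Keywords:} spectral radius, spherical ensemble, product of random matrices, hole probability, limiting distribution
}

\section{Introduction}\label{intro}

Extreme eigenvalues are a central topic in random matrix theory. For the Gaussian Hermitian ensembles their fluctuations follow the laws of Tracy and Widom (1994, 1996). For a non-Hermitian matrix one studies instead the spectral radius, the largest modulus of an eigenvalue, and other laws appear. Rider (2003) found a Gumbel limit for the complex Ginibre ensemble. Jiang and Qi (2017) found the limits for the spherical ensemble, for truncated unitary matrices and for products of Ginibre matrices.

Let $\bd{A}$ and $\bd{B}$ be independent $n\times n$ matrices with independent standard complex normal entries. The law of $\bd{X}=\bd{A}^{-1}\bd{B}$ is called the spherical ensemble; see Krishnapur (2009). We take independent copies $\bd{X}_1,\dots,\bd{X}_m$ of $\bd{X}$ and form
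\[
\bd{X}^{(m)}=\bd{X}_1\bd{X}_2\cdots\bd{X}_m .
\]
The joint law of its eigenvalues $\bd{z}_1,\dots,\bd{z}_n$ is known. Let $a_1,b_1,\dots,a_m,b_m$ be independent complex random variables, where $a_j$ has density proportional to $|z|^{2(n-1)}e^{-|z|^2}$ and $b_j$ has density proportional to $e^{-|z|^2}$. Let $w_m$ be the density of
\begin{equation}\label{zeta}
\zeta=\prod_{j=1}^m\frac{b_j}{a_j}.
\end{equation}
Theorem 1 of Adhikari {\it et al.} (2016), applied to $2m$ Gaussian matrices with exponents alternately $-1$ and $1$, states that the eigenvalues have a joint density on $\mathbb{C}^n$ proportional to
\begin{equation}\label{density}
\prod_{j<l}|z_j-z_l|^2\prod_{l=1}^n w_m(z_l).
\end{equation}

Starting from \eqref{density}, Chang, Li and Qi (2018) determined the limiting distribution of the spectral radius of $\bd{X}^{(m)}$, both for fixed $m$ and for $m=m_n\to\infty$. They use Zeng's (2016) representation of the moduli by independent variables, and realize these on an array of exponential variables by way of uniform order statistics. The two cases then need different tools. For fixed $m$ they prove a uniform strong law from the Baum--Katz theorem, and show separately that the limit is finite. For divergent $m$ they apply the central limit theorem to the two leading variables, control the next few by stochastic monotonicity, and bound the rest through estimates for the digamma function.

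Later work has widened the class of models. Ma and Qi (2024) allow unequal numbers of Gaussian and inverse Gaussian factors; we know that paper only through its results and have not compared proofs with it. For $m=1$, Chafa\"{\i}, Garc\'{\i}a-Zelada and Xu (2025) and Vianna (2026) treat non-Gaussian entries under density and moment conditions. Chafa\"{\i} {\it et al.} use invariance under inversion to replace the largest modulus by the smallest. They then handle the Gaussian case through convergence of determinantal kernels to the infinite Ginibre kernel.

The purpose of this note is to derive both theorems of Chang, Li and Qi from one elementary bound. We borrow two ideas. One is the inversion just mentioned. The other is the factorization of the probability that a centered disc contains no eigenvalue. It goes back at least to Kostlan (1992), is presented in Hough {\it et al.} (2009), and underlies the work of Akemann and Strahov (2013) and Zeng (2016) on products. Our observation is that the factors satisfy a bound which depends on neither $m$ nor $n$, and that this bound replaces the coupling and all the uniform and tail estimates described above. Formula \eqref{density} is the only random matrix result that we use without proof.

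Section~\ref{main} states the two theorems, and Section~\ref{proof} proves them.

\section{Main Results}\label{main}

Write
\[
M_n=\max_{1\le l\le n}|\bd{z}_l|
\]
for the spectral radius of $\bd{X}^{(m)}$, and $\td$ for convergence in distribution. Let $\Gamma_{ij}$, $i,j\ge1$, be independent, where $\Gamma_{ij}$ has the Gamma($i$) density $y^{i-1}e^{-y}/(i-1)!$ on $(0,\infty)$. The following statements are Theorems 2.1 and 2.2 of Chang, Li and Qi (2018).

\begin{theorem}\label{thm1}
For every fixed integer $m\ge1$,
\begin{equation}\label{fixedm}
\frac{M_n}{n^{m/2}}\td\max_{i\ge1}\ \prod_{j=1}^m\Gamma_{ij}^{-1/2}\qquad\mbox{as } n\to\infty .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
Let $m=m_n$ be any sequence of positive integers tending to infinity, and put $\mu_n=\frac{m_n}{2}\sum_{k=1}^{n-1}\frac1k$ and $\sigma_n=\pi\sqrt{m_n/24}$. Then
\begin{equation}\label{divergentm}
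\frac{\log M_n-\mu_n}{\sigma_n}\td N(0,1)\qquad\mbox{as } n\to\infty .
\end{equation}
\end{theorem}

\noindent{\bf Remark 1.} With probability one the maximum in \eqref{fixedm} is attained, and hence finite. This is shown in the course of the proof.

\vspace{10pt}

\noindent{\bf Remark 2.} The two theorems are linked by the positivity of Euler's constant $\gamma$. The centering $\mu_n$ exceeds $\log n^{m/2}$ by about $\gamma m/2$, while $\sigma_n$ is only of order $\sqrt m$. Thus Theorem~\ref{thm2} concerns radii far beyond the scale $n^{m/2}$ of Theorem~\ref{thm1}. At such radii the distribution function of $M_n$ is close to that of the scalar variable $1/|\zeta|$; see \eqref{onefactor}.

\section{Proofs}\label{proof}

We record one moment formula and prove one lemma. Each theorem then follows in a few lines.

Let $I(\cdot)$ denote an indicator and $\Gamma(\cdot)$ the Gamma function. The variable $\zeta$ in \eqref{zeta} is rotation invariant, $|a_j|^2$ is Gamma($n$), and $|b_j|^2$ is Gamma($1$). A Gamma($\alpha$) variable has $s$th moment $\Gamma(\alpha+s)/\Gamma(\alpha)$ for $s>-\alpha$, so
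\begin{equation}\label{mellin}
\E|\zeta|^{2s}=\left(\frac{\Gamma(1+s)\Gamma(n-s)}{\Gamma(n)}\right)^m,\qquad -1<s<n .
\end{equation}
In particular, the variable $T_n=n^m|\zeta|^2$ satisfies
\begin{equation}\label{moments}
\E(T_n^k)=(k!)^m\prod_{l=1}^k\Big(1-\frac ln\Big)^{-m}\ge k!,\qquad k=0,1,\dots,n-1 .
\end{equation}
We will also use the telescoping inequality
\begin{equation}\label{telescope}
\Big|\prod_k u_k-\prod_k v_k\Big|\le\sum_k|u_k-v_k|,
\end{equation}
valid for finite or infinite sequences in $[0,1]$.

\begin{lemma}\label{key}
For all $m,n\ge1$ and $t>0$,
\begin{equation}\label{product}
P\Big(\frac{n^m}{M_n^2}>t\Big)=\prod_{k=0}^{n-1}\big(1-p_{nk}(t)\big),
\end{equation}
where
\begin{equation}\label{bound}
p_{nk}(t):=\frac{\E\big(T_n^k\,I(T_n\le t)\big)}{\E(T_n^k)}\le\frac{t^k}{k!}.
\end{equation}
\end{lemma}

\noindent{\it Proof.} The matrix $\bd{X}^{-1}=\bd{B}^{-1}\bd{A}$ has the law of $\bd{X}$, so $(\bd{X}^{(m)})^{-1}=\bd{X}_m^{-1}\cdots\bd{X}_1^{-1}$ has the law of $\bd{X}^{(m)}$. Hence $1/M_n$ is distributed as $\min_l|\bd{z}_l|$. The left side of \eqref{product} is therefore the probability that all eigenvalues lie in $D_t=\{z:\ n^m|z|^2>t\}$.

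Let $D\subset\mathbb{C}$ be a rotation invariant Borel set. Expanding the Vandermonde determinant and its conjugate, with $\rho$ and $\tau$ running over the permutations of $\{0,\dots,n-1\}$, we find that the integral of \eqref{density} over $D^n$ equals
\[
\sum_{\rho,\tau}\mathrm{sgn}(\rho\tau)\prod_{l=0}^{n-1}
\E\big(\zeta^{\rho(l)}\,\overline{\zeta}^{\,\tau(l)}I(\zeta\in D)\big)
=n!\prod_{k=0}^{n-1}\E\big(|\zeta|^{2k}I(\zeta\in D)\big).
\]
Here the expectations exist by \eqref{mellin}, and the terms with $\rho\ne\tau$ vanish by rotation invariance. Dividing the value for $D=D_t$ by the value for $D=\mathbb{C}$ gives \eqref{product}. In \eqref{bound}, the numerator is at most $t^k$, and the denominator is at least $k!$ by \eqref{moments}. \hfill$\blacksquare$

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm1}.} Put $Y_i=\prod_{j=1}^m\Gamma_{ij}$ and fix $t>0$. By the weak law of large numbers, $|a_j|^2/n\to1$ in probability, and so $T_n\td Y_1$. The function $y^kI(y\le t)$ is bounded on $(0,\infty)$ and continuous except at $t$, and $P(Y_1=t)=0$. Together with \eqref{moments}, this gives for each $k\ge0$
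\[
p_{nk}(t)\to p_k(t):=\frac{\E\big(Y_1^k\,I(Y_1\le t)\big)}{(k!)^m}=P(Y_{k+1}\le t).
\]
The last equality holds because multiplying each of the $m$ Gamma($1$) densities by $y^k/k!$ turns it into the Gamma($k+1$) density.

Set $p_{nk}(t)=0$ for $k\ge n$. By \eqref{bound} and dominated convergence, $\sum_k|p_{nk}(t)-p_k(t)|\to0$. Then \eqref{telescope} and \eqref{product} yield
\[
P\Big(\frac{n^m}{M_n^2}>t\Big)\to\prod_{i=1}^\infty P(Y_i>t)=P(Y_i>t\mbox{ for all }i).
\]
Since $\sum_iP(Y_i\le t)\le e^t$ for every $t>0$, the Borel--Cantelli lemma shows that $Y_i\to\infty$ almost surely. Thus $\min_iY_i$ is almost surely attained and positive, and we have proved $n^m/M_n^2\td\min_iY_i$. Applying the continuous map $y\mapsto y^{-1/2}$ gives \eqref{fixedm}. \hfill$\blacksquare$

\vspace{10pt}

\noindent{\it Proof of Theorem~\ref{thm2}.} Write $m=m_n$, fix $x\in\mathbb{R}$, and put
\[
t_n=n^me^{-2\mu_n-2\sigma_nx},\qquad \xi_n=\frac{-\log|\zeta|-\mu_n}{\sigma_n}.
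\]
Because $\sum_{k=1}^{n-1}\frac1k-\log n\to\gamma>0$ and $\sigma_n=o(m)$, we have $\log t_n=-m(\gamma+o(1))$, so $t_n\to0$. At $t=t_n$ the factor with $k=0$ in \eqref{product} is $P(T_n>t_n)=P(\xi_n<x)$. Replacing every other factor by $1$, we get from \eqref{telescope} and \eqref{bound} that
\begin{equation}\label{onefactor}
\Big|P\Big(\frac{\log M_n-\mu_n}{\sigma_n}<x\Big)-P(\xi_n<x)\Big|
\le\sum_{k=1}^\infty\frac{t_n^k}{k!}=e^{t_n}-1\to0 .
\end{equation}

It remains to check that $\xi_n\td N(0,1)$. Fix a real $u\ne0$ and let $s=u/(2\sigma_n)$, so that $s\to0$ and $ms^2=6u^2/\pi^2$. Once $|s|\le1/2$, formula \eqref{mellin} and Euler's identity $\Gamma(1-s)\Gamma(1+s)=\pi s/\sin\pi s$ give
\[
\E(e^{u\xi_n})=e^{-2s\mu_n}\,\E|\zeta|^{-2s}
=\left(\frac{\pi s}{\sin\pi s}\prod_{k=1}^{n-1}\Big(1+\frac sk\Big)e^{-s/k}\right)^m .
\]
Now $\log(\pi s/\sin\pi s)=\pi^2s^2/6+O(s^4)$ and $\log(1+s/k)-s/k=-s^2/(2k^2)+O(|s|^3/k^3)$, with absolute implied constants. Hence
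\[
\log\E(e^{u\xi_n})=ms^2\Big(\frac{\pi^2}{6}-\frac12\sum_{k=1}^{n-1}\frac1{k^2}+O(|s|)\Big)
\to\frac{6u^2}{\pi^2}\cdot\frac{\pi^2}{12}=\frac{u^2}{2}.
\]
By the continuity theorem for moment generating functions, $\xi_n\td N(0,1)$. With \eqref{onefactor}, this proves \eqref{divergentm}. \hfill$\blacksquare$

\end{document}
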